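# UNIVERSAL DYNAMICS OF THE PARALLEL INERTIAL PROXIMAL ALGORITHM WITH VANISHING RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel inertial proximal algorithm of Anh, Gibali and Truong moves towards the farthest of several candidates and then takes a steepest descent step. We ask what it computes when the relaxation parameters decrease to zero, as they do in its published experiments. Suppose that the ratio of the descent step to the relaxation has a positive finite limit. We prove that a flow on a compact metric space is the limiting dynamics of the algorithm for two contractions of $\ell^2$ if and only if its rest points embed in the real line. The contractions can be chosen to be smooth proximal mappings with a common fixed point and arbitrarily small Lipschitz constant, and every run then follows the flow. If the ratio tends to zero, three proximal contractions produce all these flows, while two always give strong convergence. Finite-dimensional examples are included.

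2020 *Mathematics Subject Classification.* 47J25, 47H09, 65K10, 37B05.

*Key words and phrases.* Proximal mapping, farthest candidate rule, vanishing relaxation, Bebutov–Kakutani theorem.

## 1. Introduction

Throughout, $\mathbb H$ is a real Hilbert space, $I$ is a set of $n$ indices, and $S_i:\mathbb H\to\mathbb H$ $(i\in I)$ are given mappings. We write
$$A_i:=Id-S_i,\qquad \Omega:=\bigcap_{i\in I}Fix(S_i),\qquad I(x):=\operatorname{argmax}_{i\in I}\|A_i(x)\|.$$
Our starting point is a problem of Yamada [17].

**Problem 1.** Given a strongly monotone and Lipschitz continuous mapping $F$, find $x^*\in\Omega$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in\Omega$.

Anh, Gibali and Truong [2] proposed the *Parallel Inertial Proximal Algorithm* (PIPA) for this problem. Apart from a small inertial term, it reads
$$t^k=x^k-\gamma_kA_{i_k}(x^k),\quad i_k\in I(x^k),\qquad x^{k+1}=t^k-\zeta_k\lambda_kF(t^k).$$
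Their convergence theorem assumes that $\Omega\ne\emptyset$ and that the relaxations $\gamma_k$ stay away from zero. Their experiments use a different regime. In all of them $\gamma_k$ has order $1/k$, and
$$\rho:=\lim_{k\to\infty}\zeta_k\lambda_k/\gamma_k$$
is positive and finite. Moreover, one mapping in [2, Example 4.1] adds $1$ to a coordinate, so $\Omega=\emptyset$ there. This suggests the following question.

**Problem 2.** Which asymptotic behaviours can PIPA have when $\gamma_k\to0$, with or without a common fixed point?

Familiar cases suggest convergence to a compromise between the mappings.

1. *Fixed weights.* If the $S_i$ are contractions and the selected residual is replaced by a fixed average $\sum_i\omega_iA_i$, the iterates converge to the zero of $\rho F+\sum_i\omega_iA_i$.

2. *Projections.* If $S_i$ is the projection onto a closed convex set $C_i$, the selected residual is a subgradient of the convex function $\frac12\max_i\operatorname{dist}^2(\cdot,C_i)$.

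3. *Cyclic order.* For hyperplanes, the cycles of under-relaxed projections approach a least squares solution as the relaxation vanishes [6].

The closest negative results that we know concern cyclic projections onto general convex sets. Their cycles have no variational characterization for $n\ge3$ [3], and under-relaxed cycles can oscillate along a segment of least squares solutions [8]. For the farthest candidate rule, Censor, Nisenbaum and Reich [7] prove strong convergence under consistency and bounded regularity assumptions. The effect of a ratio of two vanishing parameters on the limit of a viscosity iteration is studied in [19]. We know of no earlier answer to Problem 2.

This paper has two aims. *First*, we determine exactly which compact flows are limiting dynamics of PIPA with two contractions of $\ell^2$ and $\rho>0$. They are the flows whose set of rest points embeds in $\mathbb R$. All of them occur for $F=Id$ and smooth proximal mappings with a common fixed point. For $\rho=0$, the same flows occur with three proximal contractions, and no others occur when the three Lipschitz constants are at most $1/5$. *Second*, we show that these numbers of proximal contractions cannot be lowered.

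The results resemble the universality theorems of Smale [14] and Tao [15] for other classes of dynamics. The proofs use three known ideas: the Bebutov–Kakutani embedding theorem [10], the storage of a signal in stable linear filters from observer theory [1], and the extremal aiming rule of Krasovskii and Subbotin [11]. The main work is to make the comparison of residual norms carry out this aiming rule exactly, while keeping the mappings proximal and contractive.

Section 2 collects the tools, Section 3 contains the main results, and Section 4 gives finite-dimensional examples.

## 2. Preliminaries

**Definition 2.1.**

(1) A *$q$-contraction* is a $q$-Lipschitz self-mapping of $\mathbb H$ with $q<1$.

(2) A mapping is *proximal* if it is the proximity operator of a proper, convex and lower semicontinuous function.

(3) A *compact flow* $(K,\varphi)$ is a continuous action $(t,p)\mapsto\varphi_tp$ of $\mathbb R$ on a nonempty compact metric space $K$. A point $p$ is a *rest point* if $\varphi_tp=p$ for all $t$.

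(4) A compact flow is *admissible* if its set of rest points is homeomorphic to a subset of $\mathbb R$, possibly empty.

By Moreau [12], $S$ is proximal if and only if it is nonexpansive and is the gradient of a convex function. In that case $Id-S$ is also the gradient of a convex function and is nonexpansive.

For a smooth real function $g$, let $\|g\|_{C^2}$ be the supremum of $|g|+\|\nabla g\|+\|\nabla^2g\|$.

**Lemma 2.2** (see [16, Lemma 2.5]). *Let $a_k,b_k\ge0$, $c>0$, $0<\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. If $a_{k+1}\le(1-c\gamma_k)a_k+\gamma_kb_k$ for all large $k$, then $\limsup a_k\le c^{-1}\limsup b_k$.*

**Lemma 2.3.** *For every admissible flow there is a continuous $v:K\to[-\frac13,\frac13]$ such that*
$$v(\varphi_tp)=v(\varphi_tp')\ \text{ for all }t\le0\quad\Longrightarrow\quad p=p'.$$

*Proof.* The Bebutov–Kakutani theorem [10] gives, for an admissible flow, a continuous $v_0:K\to\mathbb R$ such that the function $t\mapsto v_0(\varphi_tp)$ on the whole line determines $p$. Put
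$$v(p):=c\int_{\mathbb R}v_0(\varphi_sp)e^{-s^2}ds$$
with small $c>0$. The function $t\mapsto v(\varphi_tp)$ is real analytic, so it is determined by its values for $t\le0$. Convolution with the Gaussian is injective on bounded continuous functions, since the Fourier transform of the Gaussian has no zeros. $\square$

**Lemma 2.4.** *Let two closed sets $C_1,C_{-1}$ cover a separable Hilbert space. There is a function $\psi$ such that $\psi$ and $|\psi|$ are $C^\infty$ with arbitrarily small $C^2$ norms, $\psi=0$ on $C_1\cap C_{-1}$, and*
$$u\psi(x)\ge0\quad\Longrightarrow\quad x\in C_u\qquad(u=\pm1).$$

*Proof.* The complement of $C_{-u}$ is a countable union of open balls. For each ball take a smooth radial function that is positive on the ball and zero elsewhere. Summing with sufficiently small positive coefficients gives a smooth $\psi_u\ge0$, with small $C^2$ norm, that is positive exactly off $C_{-u}$. The two complements are disjoint. Hence $\psi:=\psi_1-\psi_{-1}$ satisfies $|\psi|=\psi_1+\psi_{-1}$ and has the required properties. $\square$

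**Lemma 2.5.** *Let $\Lambda\subset[0,1]$ be compact and let $\xi:\Lambda\to\mathbb H$ be continuous. If every nonempty fibre of $\xi$ is an interval or a point, then $\xi(\Lambda)$ embeds in $\mathbb R$.*

*Proof.* Collapse each fibre to a point. This is a closed equivalence relation on $[0,1]$ with connected classes. The quotient is therefore a Hausdorff monotone image of an interval, and so it is an arc or a point [13]. It contains a homeomorphic copy of $\xi(\Lambda)$. $\square$

## 3. Main results

Fix $\rho\in[0,\infty)$. We consider all parameters satisfying
$$\begin{cases}\gamma_k\in(0,1),\quad\gamma_k\downarrow0,\quad\sum_k\gamma_k=\infty,\\ \tau_k\ge0,\quad\tau_k/\gamma_k\to0,\quad\mu_k>0,\\ \zeta_k,\lambda_k\ge0,\quad\zeta_k\lambda_k/\gamma_k\to\rho.\end{cases}\tag{3.1}$$
Every parameter choice reported for PIPA in [2, Section 4] has this form.

**Algorithm 3.1** (PIPA [2], with relaxations independent of $i$). *Take $x^0,x^1\in\mathbb H$. For $k\ge1$, perform the following steps.*

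Step 1. *Set $w^k=x^k+\alpha_k(x^k-x^{k-1})$, where $\alpha_k$ is the largest number in $[0,\mu_k]$ with $\|w^k-x^k\|\le\tau_k$.*

Step 2. *Select any $i_k\in I(w^k)$ and set $t^k=w^k-\gamma_kA_{i_k}(w^k)$.*

Step 3. *Set $x^{k+1}=t^k-\zeta_k\lambda_kF(t^k)$.*

The following conditions are in force from now on.

**Condition 3.2.** $F$ is strongly monotone and Lipschitz continuous.

**Condition 3.3.** All $S_i$ are $q$-contractions for some $q<1$. The set $\Omega$ may be empty.

A *run* is any sequence generated by the algorithm. A run *restarted at $\xi$ at index $k$* begins with $x^{k-1}=x^k=\xi$ and uses the parameters from index $k$ onward. Put $s_k:=\sum_{j<k}\gamma_j$.

**Definition 3.4.** The data $(S_i)_{i\in I},F,\rho$ *realize* a compact flow $(K,\varphi)$ if there is a continuous injection $\Psi:K\to\mathbb H$ with the following property. For all parameters (3.1), all ways of breaking ties and all $T>0$, the error
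$$\mathcal E_k(p):=\max\{\|x^j-\Psi(\varphi_{s_j-s_k}p)\|:\ j\ge k,\ s_j\le s_k+T\}$$
satisfies:

(R1) along every run, $\min_{p\in K}\mathcal E_k(p)\to0$;

(R2) for each $p\in K$, the runs restarted at $\Psi(p)$ at index $k$ have $\mathcal E_k(p)\to0$ as $k\to\infty$.

Property (R1) says that every run, from any starting points, is an asymptotic pseudotrajectory of the flow in the sense of Benaïm and Hirsch [4]. Property (R2) says that every orbit of the flow is reproduced.

By (R1), the cluster set of a run is a nonempty closed subset of $\Psi(K)$ that is forward invariant under the flow. Thus no run converges if there are no rest points. If the flow is minimal, the cluster set of every run is all of $\Psi(K)$.

**Theorem 3.5.** *Let $\rho>0$, $q\in(0,1)$ and $\mathbb H=\ell^2$. For a compact flow, the following are equivalent.*

(a) *It is admissible.*

(b) *It is realized by $F=Id$ and two $C^\infty$ proximal $q$-contractions with a common fixed point.*

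(c) *It is realized by some $F$ satisfying Condition 3.2 and some two contractions.*

**Theorem 3.6.** *Let $\rho=0$, $\mathbb H=\ell^2$, and let $F$ satisfy Condition 3.2. For every $q\in(0,1)$, every admissible flow is realized by three $C^\infty$ proximal $q$-contractions. Conversely, every compact flow realized by three $\frac15$-contractions is admissible.*

**Theorem 3.7.** *Under (3.1) and Conditions 3.2 and 3.3, every run converges strongly in each of the following cases.*

(a) *$n=1$. The limit is the zero of $A_1+\rho F$.*

(b) *$\rho=0$ and $\Omega\ne\emptyset$. The limit is the common fixed point.*

(c) *$\rho=0$, $n=2$, and both mappings are proximal. The limit is the fixed point of $\frac12(S_1+S_2)$.*

Since mappings may be repeated, these theorems give the following classification for proximal $q$-contractions of $\ell^2$, for every $q\in(0,1)$. Here "universal" means that every admissible flow is realized.

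| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| $\rho=0$, $\Omega\neq\emptyset$ | convergent | convergent | convergent |
| $\rho=0$, $\Omega$ unrestricted | convergent | convergent | universal |
| $\rho>0$, even with $\Omega\ne\emptyset$ | convergent | universal | universal |

### 3.1. The basic recursion

Call $\xi$ *stationary* if
$$0\in\rho F(\xi)+\operatorname{conv}\{A_i(\xi):i\in I(\xi)\}.$$
For restarted runs, $o(\gamma_j)$ denotes a term whose ratio to $\gamma_j$ tends to zero, uniformly in $j$, as the starting index tends to infinity.

**Lemma 3.8.** *Runs started or restarted in a fixed bounded set are uniformly bounded and satisfy*
$$w^{k+1}=w^k-\gamma_k\big[A_{i_k}(w^k)+\rho F(w^k)\big]+o(\gamma_k).\tag{3.2}$$
*The limit of a convergent run is stationary. If a flow is realized, then $\Psi$ maps its rest points to stationary points.*

*Proof.* For large $k$ the mapping $Id-\zeta_k\lambda_kF$ is nonexpansive. Also $\tau_{k+1}=o(\gamma_k)$. Hence, for large $k$,
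$$\|w^{k+1}\|\le(1-(1-q)\gamma_k)\|w^k\|+C\gamma_k$$
with $C$ independent of the run. This proves boundedness. Now (3.2) follows from $F(t^k)=F(w^k)+O(\gamma_k)$.

In each of the last two assertions there are arbitrarily late blocks of iterates, with total relaxation tending to $1$, that lie arbitrarily close to the point $\xi$ in question. Only indices of $I(\xi)$ are selected near $\xi$. Summing (3.2) over these blocks and passing to the limit shows that $\xi$ is stationary. $\square$

*Proof of Theorem 3.7.* In cases (a) and (b), each $A_i+\rho F$ is $(1-q)$-strongly monotone and vanishes at the stated limit $\xi$. By (3.2),
$$\|w^{k+1}-\xi\|^2\le(1-2(1-q)\gamma_k)\|w^k-\xi\|^2+o(\gamma_k),$$
and Lemma 2.2 applies.

In case (c), $G:=\frac12(A_1+A_2)$ is the Lipschitz gradient of a $(1-q)$-strongly convex function $f$. Normalize so that $\min f=0$. For $i\in I(x)$,
$$\langle G(x),A_i(x)\rangle=\|G(x)\|^2+\tfrac14\big|\|A_1(x)\|^2-\|A_2(x)\|^2\big|\ge2(1-q)f(x).$$
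Therefore $f(w^{k+1})\le(1-2(1-q)\gamma_k)f(w^k)+o(\gamma_k)$, and $f(w^k)\to0$. By strong convexity, $w^k$ converges strongly to the zero of $G$.

In all cases $\|x^k-w^k\|\le\tau_k\to0$. $\square$

The next lemma is a standard compactness argument; compare [5].

**Lemma 3.9.** *Let $(K,\varphi)$ be a compact flow, $\Psi:K\to\mathbb H$ a continuous injection, and $X:=\Psi(K)$. The flow is realized if the following conditions hold.*

(i) *Along every run, $\operatorname{dist}(w^k,X)\to0$.*

(ii) *For every $T>0$, runs restarted in $X$ at index $k$ satisfy*
$$\max\{\operatorname{dist}(w^j,X):0\le s_j-s_k\le T\}\to0\quad\text{as }k\to\infty.$$

(iii) *Every Lipschitz curve $x:[0,T]\to X$ that solves*
$$\dot x=-\rho F(x)-\sum_{i\in I}\omega_i(t)A_i(x)\tag{3.3}$$
*with measurable probability weights $\omega_i(t)$ has the form $x(t)=\Psi(\varphi_tp)$.*

*Proof.* Suppose that the error in (R1) or (R2) stays away from zero along a sequence of indices $k$. Interpolate the corresponding points $w^j$ linearly at the times $s_j-s_k$. On $[0,T]$ these curves are uniformly Lipschitz, and they approach the compact set $X$ uniformly. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a curve $x$ in $X$.

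Along a further subsequence, the indicator functions of the times at which each index is selected converge weak* in $L^\infty(0,T)$. Passing to the limit in the summed form of (3.2) gives (3.3). By (iii), $x(t)=\Psi(\varphi_tp)$, where $\Psi(p)=x(0)$. This is a contradiction. $\square$

### 3.2. Programming the selection rule

Put $\varepsilon:=\min\{q/4,1/20\}$. For the constructions it suffices to use residuals
$$A_i=\nabla f_i,\qquad f_i\in C^\infty,\qquad\|\nabla^2f_i-Id\|\le2\varepsilon.\tag{3.4}$$
Indeed, let $\kappa:=1-q/2$. The derivative of $Id-\kappa\nabla f_i$ is self-adjoint with spectrum in $[0,q]$, so this mapping is a proximal $q$-contraction. The factor $\kappa$ does not affect the selection rule. It only replaces $\gamma_k$ by $\kappa\gamma_k$. We can therefore apply the construction to the ratio $\rho/\kappa$ and the flow $\varphi_{t/\kappa}$.

Let $E:=\ell^2$ and $D:=\operatorname{diag}(d_j)$, with distinct $d_j\in[1,1+\varepsilon]$. Let $b\in E$ have all coordinates nonzero and $\|b\|\le\varepsilon$; its norm will be reduced when necessary. We use two spaces.

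- For two mappings, $\mathbb H=E\times\mathbb R^2$, $x=(y,h,z)$ and $x^\circ:=(0,1,1)$.
- For three mappings, $\mathbb H=E\times\mathbb R$, $x=(y,h)$, $z:=h$ and $x^\circ:=(0,1)$.

In both cases let $M:=D\oplus Id$, let $e_z$ be the last unit vector, and let $Q$ be the closed ball of radius $1/4$ about $x^\circ$. Fix a smooth function $\chi$ of $\|x-x^\circ\|$ that equals $1$ up to radius $1/3$ and vanishes from radius $1/2$ onward. For a smooth function $\phi$ define
$$g_0(x):=-\langle b,h^{-D}y\rangle,\qquad g_1(x):=\int_0^{\ln z}\phi(e^{-tM}x)\,dt,\qquad g:=\chi\,(g_0+g_1),$$
with $g=0$ outside the support of $\chi$. Set
$$A_u(x):=Mx+u\nabla g(x),\qquad u=\pm1.\tag{3.5}$$

We have $g_0(e^{sM}x)=g_0(x)$ and $g_1(e^{sM}x)=\int_{-s}^{\ln z}\phi(e^{-tM}x)\,dt$. Differentiating at $s=0$ gives $\langle Mx,\nabla g(x)\rangle=\phi(x)$ on $Q$. Also, $g_1$ vanishes on the hyperplane $z=1$. Consequently
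$$\|A_1(x)\|^2-\|A_{-1}(x)\|^2=4\phi(x)\qquad(x\in Q),\tag{3.6}$$
$$\nabla g(x)=\nabla g_0(x)+\phi(x)e_z\qquad(x\in Q,\ z=1).\tag{3.7}$$

Differentiation under the integral bounds $\|g\|_{C^2}$ by a constant times the sum of $\|b\|$ and the $C^2$ norm of $\phi$ on the ball $\{\|x\|\le5\}$. We take $b$ so small that $\|\chi g_0\|_{C^2}\le\varepsilon/2$. Then $\|g\|_{C^2}\le\varepsilon$ for all sufficiently small $\phi$, and (3.4) holds.

### 3.3. Proof of Theorem 3.5

The implication (b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). Let $A_1,A_2$ be the two residuals. For $\omega\in[0,1]$, the mapping $\rho F+\omega A_1+(1-\omega)A_2$ is Lipschitz continuous and strongly monotone, uniformly in $\omega$. Its unique zero $\xi(\omega)$ is therefore continuous in $\omega$. The fibres of $\xi$ are convex, because the equation is affine in $\omega$. By Lemma 3.8, the rest points embed in $\xi([0,1])$, and Lemma 2.5 applies.

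(a)$\Rightarrow$(b). Use (3.5) together with $F(x):=x-(1+1/\rho)x^\circ$. A translation of the origin turns $F$ into $Id$ and preserves proximality. Both residuals vanish at $0$, so there is a common fixed point. Moreover,
$$A_u(x)+\rho F(x)=(M+\rho)(x-x^\circ)+u\nabla g(x).$$
It remains to choose $\Psi$ and $\phi$.

*Step 1: the state determines the past.* For a measurable control with $|u(t)|\le1$, consider
$$\dot x=-(M+\rho)(x-x^\circ)-u(t)\nabla(\chi g_0)(x).\tag{3.8}$$
Variation of constants and the contraction principle give exactly one bounded solution on $\mathbb R$, or on any interval $(-\infty,T]$. It satisfies $\|x-x^\circ\|\le\varepsilon/(1+\rho)$. It thus lies in $Q$, has $z\equiv1$, and solves
$$\dot y=-(D+\rho)y+u\,h^{-D}b,\qquad\dot h=-(1+\rho)(h-1)-u\,\partial_hg_0(y,h).\tag{3.9}$$

We claim that $x(0)$ determines the bounded solution on $(-\infty,0]$, and its control almost everywhere there.

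Since $|\dot h|\le2\varepsilon$, the function $\sigma(t):=t-\ln h(t)$ is increasing and bi-Lipschitz. Let $t(\sigma)$ be its inverse, and put
$$\sigma_0:=-\ln h(0),\qquad\nu(\sigma):=e^{\rho t(\sigma)}u(t(\sigma))\,t'(\sigma).$$
The function $\nu$ is bounded on $(-\infty,\sigma_0]$. At the time $t=t(\sigma)$, the definition of $\sigma$ and the first equation in (3.9) give
$$h=e^{t-\sigma},\qquad y=e^{-t(D+\rho)}\int_{-\infty}^{\sigma}e^{rD}b\,\nu(r)\,dr.\tag{3.10}$$

Thus $x(0)$ determines $\sigma_0$ and the values of the Laplace transform
$$d\longmapsto\int_{-\infty}^{\sigma_0}e^{rd}\nu(r)\,dr$$
at every $d_j$. The transform is holomorphic for $\operatorname{Re}d>0$, and the $d_j$ have an accumulation point there. So $x(0)$ determines $\nu$ almost everywhere.

The second equation in (3.9) now becomes
$$t'(\sigma)=\frac{h-e^{-\rho t}\nu(\sigma)\,\partial_hg_0(y,h)}{h+(1+\rho)(h-1)},\qquad t(\sigma_0)=0,$$
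where $h$ and $y$ are the known functions of $(\sigma,t)$ in (3.10). Along the solution the denominator is at least $1-2\varepsilon$. Where the denominator is positive, the right side is measurable in $\sigma$ and locally Lipschitz in $t$, locally uniformly in $\sigma$. By uniqueness for this scalar equation, $t(\cdot)$ is determined. Then so are $h$, $y$ and $u$, which proves the claim.

*Step 2: the embedding.* Take $v$ from Lemma 2.3. Let $\Psi(p)$ be the value at time $0$ of the bounded solution of (3.8) with $u(t)=v(\varphi_tp)$. By uniqueness, this solution is $t\mapsto\Psi(\varphi_tp)$. Subtracting two such equations gives
$$\|\Psi(p)-\Psi(p')\|\le\varepsilon\int_{-\infty}^0e^{t/2}\,|v(\varphi_tp)-v(\varphi_tp')|\,dt.$$
Hence $\Psi$ is continuous. It is injective by Step 1 and Lemma 2.3. Put $X:=\Psi(K)$.

*Step 3: the selection rule.* For $u=\pm1$, let $C_u$ be the set of $x\in\mathbb H$ having a nearest point $\xi\in X$ with
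$$u\langle x-\xi,\nabla g_0(\xi)\rangle\ge0.\tag{3.11}$$
Since $X$ is compact, these sets are closed and cover $\mathbb H$. Both contain $X$. Let $\phi$ be a sufficiently small function given by Lemma 2.4.

On $X$ we have $\phi=0$ and $z=1$, so $\nabla g=\nabla g_0$ there by (3.7). By (3.6), if the algorithm selects $u$ at a point $x\in Q$, then $x\in C_u$.

*Step 4: attraction.* Write $u_k:=i_k$. By (3.2), for large $k$,
$$\|w^{k+1}-x^\circ\|\le(1-\gamma_k)\|w^k-x^\circ\|+\varepsilon\gamma_k+o(\gamma_k).$$
Hence every run eventually stays in $Q$. Runs restarted in $X$ at a late index never leave $Q$.

For $w^k\in Q$, choose a nearest point $\xi=\Psi(p)$ satisfying (3.11) with $u=u_k$, and put $e:=w^k-\xi$. Subtract (3.8) from (3.2). Uniformly in $p$, we get
$$\begin{aligned}w^{k+1}-\Psi(\varphi_{\gamma_k}p)=e-\gamma_k\big[&(M+\rho)e+u_k(\nabla g(w^k)-\nabla g(\xi))\\&+(u_k-v(p))\nabla g_0(\xi)\big]+o(\gamma_k).\end{aligned}$$
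The number $u_k-v(p)$ has the sign of $u_k$. By (3.11), the inner product of the bracket with $e$ is therefore at least $(1-\varepsilon)\|e\|^2$. It follows that
$$\operatorname{dist}^2(w^{k+1},X)\le(1-\gamma_k)\operatorname{dist}^2(w^k,X)+o(\gamma_k).$$
This proves (i) and (ii) of Lemma 3.9.

*Step 5: identification of the motion.* Let $x:[0,T]\to X$ solve (3.3). Since $\nabla g=\nabla g_0$ on $X$, it solves (3.8) with $u=\omega_1-\omega_{-1}$. Write $x(0)=\Psi(p)$ and $x(T)=\Psi(p')$. Extend $x$ to negative times by $\Psi(\varphi_tp)$.

Now $x(t)$ and $\Psi(\varphi_{t-T}p')$ are bounded solutions of (3.8) on $(-\infty,T]$, possibly with different controls, and they agree at $T$. By Step 1 they coincide. This proves (iii), and Lemma 3.9 completes the proof. $\square$

### 3.4. Proof of Theorem 3.6

Let the flow be admissible. Since $\rho=0$, the descent step no longer holds the iterates near $x^\circ$. A third mapping will do this instead.

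*Step 1: the embedding.* With $v$ from Lemma 2.3, set
$$\Psi_0(p):=\int_{-\infty}^0e^{tD}b\,v(\varphi_tp)\,dt,\qquad Y:=\Psi_0(K),\qquad\Psi(p):=(\Psi_0(p),1).$$
The curve $\Psi_0(\varphi_tp)$ is the bounded solution of
$$\dot y=-Dy+u(t)b\tag{3.12}$$
with $u(t)=v(\varphi_tp)$. By uniqueness of the Laplace transform, the present value of a bounded solution of (3.12) with $|u|\le1$ determines its past control, and hence its past. Thus $\Psi_0$ is a continuous injection. As in Step 5 above, every solution of (3.12) with $|u|\le1$ that lies in $Y$ has the form $\Psi_0(\varphi_tp)$.

*Step 2: the mappings.* For $u=\pm1$, let $C_u$ be the set of $y\in E$ having a nearest point $\xi\in Y$ with $u\langle y-\xi,b\rangle\le0$. These closed sets cover $E$. Take $\psi$ from Lemma 2.4, and define the smooth functions
$$a(y):=\langle Db,y\rangle+\psi(y),\qquad m(y):=\sqrt{1+\|b\|^2+a(y)^2+2|\psi(y)|},$$
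$$\ell(x):=\frac{h-1}{m(y)},\qquad\eta(x):=y+\ell(x)Dy,\qquad\phi:=\psi\circ\eta.$$
Let $A_{\pm1}$ be given by (3.5). Let $A_0:=\nabla f_0$, where
$$f_0(x):=\tfrac12\langle Dy,y\rangle+\tfrac12(h-2)^2-\chi(x)(h-1)(m(y)-1).$$
Choose first $b$, and then $\psi$ and $|\psi|$, so small that both $g$ and the last term of $f_0$ have $C^2$ norm at most $\varepsilon$. Then (3.4) holds.

For $\|y\|\le1/4$, formula (3.7) gives
$$A_u(y,1)=(Dy-ub,\ 1+ua(y))\quad(u=\pm1),\qquad A_0(y,1)=(Dy,-m(y)).\tag{3.13}$$
In particular,
$$\|A_u(y,1)\|^2=\|Dy\|^2+1+\|b\|^2+a(y)^2+2u\psi(y).$$
By the definition of $m$, the function
$$h\longmapsto\max_{u=\pm1}\|A_u(y,h)\|^2-\|A_0(y,h)\|^2$$
vanishes at $h=1$.

This function is also strictly increasing. Indeed, without the terms containing $\chi$, each of the two differences has derivative $4$. All residuals have norm at most $3$ on the support of $\chi$, so these terms change the derivative by at most $16\varepsilon<4$.

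Thus, when $\|y\|\le1/4$, the algorithm selects $0$ if $h<1$, and selects one of $\pm1$ if $h>1$.

*Step 3: approach to the hyperplane $h=1$.* Write $w^k=(y^k,h_k)$ and $u_k:=i_k\in\{0,\pm1\}$. Whatever index is selected, for large $k$ we have
$$\|y^{k+1}\|\le(1-\gamma_k)\|y^k\|+\varepsilon\gamma_k+o(\gamma_k).$$
So eventually $\|y^k\|\le2\varepsilon$. By Step 2, the last coordinate of the selected residual is then at least $1-\varepsilon$ if $h_k>1$, and at most $-1+\varepsilon$ if $h_k<1$. Hence
$$|h_{k+1}-1|\le\max\{|h_k-1|-\gamma_k/2,\ C\gamma_k\}$$
for large $k$. It follows that $h_k\to1$, and $w^k\in Q$ eventually. For runs restarted in $\Psi(K)$, the same inequalities give these conclusions uniformly from the starting index onward, as that index tends to infinity.

*Step 4: attraction.* Put $\eta^k:=\eta(w^k)$ and $\ell_k:=\ell(w^k)$. Define
$$c_k:=0\ \text{ if }u_k=0,\qquad c_k:=1+\frac{1+u_ka(y^k)}{m(y^k)}\in[1,3]\ \text{ if }u_k=\pm1.$$
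At $(y,1)$, the derivatives of $\ell$ and $\eta$ in a direction $(\dot y,\dot h)$ are $\dot h/m(y)$ and $\dot y+\dot hDy/m(y)$. Using (3.2), (3.13) and $h_k\to1$, we obtain
$$\ell_{k+1}-\ell_k=(1-c_k)\gamma_k+o(\gamma_k),\tag{3.14}$$
$$\eta^{k+1}=\eta^k-\gamma_k(c_kD\eta^k-u_kb)+o(\gamma_k).\tag{3.15}$$

Suppose that $u_k=\pm1$. Then $u_k\psi(\eta^k)\ge0$ by (3.6), so $\eta^k\in C_{u_k}$. Choose a nearest point $\Psi_0(p)$ such that $e:=\eta^k-\Psi_0(p)$ satisfies $u_k\langle e,b\rangle\le0$. By (3.12) and (3.15),
$$\eta^{k+1}-\Psi_0(\varphi_{c_k\gamma_k}p)=e-c_k\gamma_kDe+\gamma_k(u_k-c_kv(p))b+o(\gamma_k).$$
Since $|c_kv(p)|\le1$, we have $(u_k-c_kv(p))\langle e,b\rangle\le0$. Therefore
$$\operatorname{dist}^2(\eta^{k+1},Y)\le(1-c_k\gamma_k)\operatorname{dist}^2(\eta^k,Y)+o(\gamma_k).\tag{3.16}$$
If $u_k=0$, then (3.16) follows directly from (3.15).

Split the indices into consecutive blocks with total relaxation between $1$ and $2$. By (3.14) and $\ell_k\to0$, the sum of $c_k\gamma_k$ over each late block is at least $1/2$. Across such a block, (3.16) multiplies the squared distance by at most $e^{-1/2}$ and adds $o(1)$. Within the block, the squared distance increases by at most $o(1)$. Thus $\operatorname{dist}(\eta^k,Y)\to0$.

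Together with Step 3, this proves (i) of Lemma 3.9. Summing (3.16) along restarted runs proves (ii). Finally, by (3.13), the first component of (3.3) on $\Psi(K)$ is (3.12). So Step 1 gives (iii), and the flow is realized.

*Step 5: the converse.* Consider any three $q$-contractions with $q\le1/5$. For a probability vector $\omega$, let $\xi(\omega)$ be the unique zero of $\sum_i\omega_iA_i$. It depends continuously on $\omega$. Let $\Lambda$ be the compact set of those $\omega$ that are supported in $I(\xi(\omega))$. The stationary set is $\xi(\Lambda)$, and the fibres of $\xi|_\Lambda$ are convex. By Lemma 3.8, it suffices to embed $\xi(\Lambda)$ in $\mathbb R$. We may assume that this set is nonempty.

Let $r$ be the largest residual norm on $\xi(\Lambda)$, attained at a point $\xi^0$. If $r=0$, every stationary point is a common fixed point, and there is only one. Assume that $r>0$.

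For $\omega,\omega'\in\Lambda$ write
$$\xi=\xi(\omega),\quad\xi'=\xi(\omega'),\quad\Delta=\xi'-\xi,\quad\delta=\omega'-\omega,\quad|\delta|_1=\sum_i|\delta_i|.$$
Each $A_i(\xi')-A_i(\xi)$ lies within $q\|\Delta\|$ of $\Delta$. Hence both $\sum_i\delta_iA_i(\xi)$ and $\sum_i\delta_iA_i(\xi')$ lie within $q\|\Delta\|$ of $-\Delta$. The weights are supported on maximizing indices, so
$$\begin{aligned}0&\le\sum_i\delta_i\big(\|A_i(\xi')\|^2-\|A_i(\xi)\|^2\big)\\&=\sum_i\delta_i\langle A_i(\xi')+A_i(\xi),A_i(\xi')-A_i(\xi)\rangle\\&\le-2(1-q)\|\Delta\|^2+2qr\|\Delta\|\,|\delta|_1.\end{aligned}$$
Thus $\|\Delta\|\le r|\delta|_1/4$. In particular, every stationary point lies within $r/2$ of $\xi^0$. Since $\sum_i\delta_i=0$, we conclude that
$$\Big\|\sum_i\delta_iA_i(\xi^0)\Big\|\le(1+q)\|\Delta\|+q\|\xi-\xi^0\|\,|\delta|_1\le\tfrac25\,r|\delta|_1.\tag{3.17}$$

The convex hull of the $A_i(\xi^0)$ contains $0$ and a vector of norm $r$. So there are indices $i,j$ with $\|A_i(\xi^0)-A_j(\xi^0)\|\ge r$. Let $l$ be the third index. If $\delta_l=0$, the left side of (3.17) is at least $r|\delta|_1/2$, which forces $\delta=0$.

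Hence $\omega\mapsto\omega_l$ embeds $\Lambda$ in $[0,1]$, and it sends the fibres of $\xi|_\Lambda$ to intervals. Lemma 2.5 completes the proof. $\square$

## 4. Examples

The following examples are finite-dimensional and are verified without numerical computation.

**Example 4.1 (scalar differential equations).** *Let $\rho=0$, $q\in(0,1)$ and $H\in C^1(\mathbb R^N)$. The flow of*
$$\theta^{(N)}=H(\theta,\theta',\dots,\theta^{(N-1)})\tag{4.1}$$
*on any nonempty compact invariant set $K\subset\mathbb R^N$ is realized by three smooth proximal $q$-contractions of $\mathbb R^{N+2}$.*

In the proof of Theorem 3.6, take $E=\mathbb R^{N+1}$. Only Step 1 needs to change. Put
$$P(s):=\prod_{j=1}^{N+1}(s+d_j),\qquad P_j(s):=P(s)/(s+d_j).$$
The expression $v:=cP(d/dt)\theta$ is a continuous function on $K$, and $|v|\le1/3$ for small $c>0$. The corresponding bounded solution of (3.12) has coordinates $y_j=cb_jP_j(d/dt)\theta$.

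The $P_j$ form a basis of the polynomials of degree at most $N$. So $y=L(\theta,\dots,\theta^{(N)})$ for an invertible matrix $L$, and $\Psi_0$ is injective. An arbitrary solution of (3.12) has the same form, with $\theta$ solving $cP(d/dt)\theta=u$ for the initial data $L^{-1}y(0)$. If it stays in $Y$, then $\theta$ solves (4.1) in $K$. These are the two conclusions needed from Step 1.

For instance, the Rössler system
$$\dot x_1=-x_2-x_3,\qquad\dot x_2=x_1+a_1x_2,\qquad\dot x_3=a_2+x_3(x_1-a_3)$$
takes the form (4.1) in the linear coordinates $(x_2,\dot x_2,\ddot x_2)$. Its chaotic compact invariant sets [18] are therefore realized in $\mathbb R^5$.

**Example 4.2 (two matrices for which no run converges).** *Let $\rho>0$ and $q\in(0,1)$. There are symmetric positive definite $3\times3$ matrices $S_1,S_{-1}$ of norm less than $q$, and a mapping $F(x)=x-\bar x$, such that no run with parameters (3.1) converges.*

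The mechanism is a repelling switching surface, as in relay feedback systems [9]. Let $G=\operatorname{diag}(d_1,d_2,d_3)$ have distinct entries in $(1-q,1)$. Put $x^\circ:=(1,1,1)^\top$ and $b:=(d_2,-d_1,0)^\top$. The vectors $x^\circ$, $b$ and $(G+\rho)^{-1}b$ form a basis, so there is a vector $c$ with
$$\langle c,x^\circ\rangle=0,\qquad\langle c,b\rangle=-1,\qquad\langle c,(G+\rho)^{-1}b\rangle=1.$$
The vectors $x^\circ$ and $Gx^\circ$ are independent, and $\langle b,Gx^\circ\rangle=0=\langle c-Gb,x^\circ\rangle$. Hence there is a symmetric matrix $B$ with $Bx^\circ=b$ and $BGx^\circ=c-Gb$. For small $\varepsilon>0$, set
$$S_u:=Id-G-u\varepsilon B\quad(u=\pm1),\qquad\bar x:=\rho^{-1}(G+\rho)x^\circ.$$

The selected index satisfies $u_k\Theta(w^k)\ge0$, where $\Theta(x):=\langle Gx,Bx\rangle$. Note that $\Theta(x^\circ)=0$ and $\nabla\Theta(x^\circ)=c$.

A stationary point is the zero $\xi(u)$ of $\rho F+G+u\varepsilon B$ for some $u\in[-1,1]$ with $u\Theta(\xi(u))\ge0$. We have
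$$\xi(u)=x^\circ-\varepsilon u(G+\rho)^{-1}b+O(\varepsilon^2u^2),\qquad\Theta(\xi(u))=-\varepsilon u+O(\varepsilon^2u^2).$$
For small $\varepsilon$ this forces $u=0$. By Lemma 3.8, a convergent run must tend to $x^\circ$. But then (3.2) gives
$$\Theta(w^{k+1})=\Theta(w^k)+\varepsilon u_k\gamma_k+o(\gamma_k).$$
Thus $|\Theta(w^{k+1})|\ge|\Theta(w^k)|+\varepsilon\gamma_k/2$ for large $k$, which contradicts $\sum_k\gamma_k=\infty$.

These mappings are proximal and have the common fixed point $0$, so they satisfy the conditions that [2] imposes on the data. The lower bound on the relaxations in [2, Theorem 3.4] therefore cannot simply be removed, even if one asks only for convergence to some point.

**Example 4.3 (proximality is needed in Theorem 3.7(c)).** *Let $\rho=0$. There are two contractions of $\mathbb R^3$ and a nonempty open set of starting points $x^1$ from which no run converges, provided that $\gamma_k$, $\tau_k/\gamma_k$ and $\zeta_k\lambda_k/\gamma_k$ are uniformly small.*

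Write $x=(y,z)$ with $y=r(\cos\vartheta,\sin\vartheta)$. Let $J$ be the rotation by $\pi/2$, and put
$$G(y):=\tfrac1{100}y+\tfrac12(Jy-e_1),\qquad B(y):=Jy+e_1.$$
On the annulus $3\le r\le26$ we have $\langle G,B\rangle=y_1/100+(r^2-1)/2>0$. There we define
$$\bar u:=\tfrac12-\tfrac14\cos\vartheta,\qquad\beta:=\sqrt{\langle G,B\rangle/\bar u}.$$
For $u=\pm1$, extend $\beta(u-\bar u)$ to a Lipschitz function $\psi_u$ on $\mathbb R^2$. Set
$$\tilde A_u(y,z):=\big(G(y)+uB(y),\ Rz+\psi_u(y)\big).$$
For large $R$ both mappings are strongly monotone and Lipschitz continuous. So $S_u:=Id-c\tilde A_u$ are contractions for small $c>0$.

Over the annulus, $\|\tilde A_1\|^2-\|\tilde A_{-1}\|^2=4R\beta z$. The selected step therefore moves $z$ towards $0$. At $z=0$, the derivative of $\tilde y:=y-zB(y)/\beta(y)$ along either field $-\tilde A_u$ is the same vector $-G-\bar uB$. Along this planar field,
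$$\dot r=-\frac r{100}+\frac{\cos^2\vartheta}4,\qquad|1+\dot\vartheta|\le\frac13.$$
Hence $V:=r+\frac1{16}\sin2\vartheta$ satisfies
$$\frac1{12}\le\dot V+\frac r{100}\le\frac16.$$
So $V$ increases near the level $4$ and decreases near the level $25$.

By continuity, for small $\delta>0$ and sufficiently small parameters, the points $w^k$ cannot leave the set
$$\{(y,z):\ 3\le r\le26,\ |z|\le\delta,\ 4\le V(\tilde y)\le25\},$$
which has nonempty interior. For two mappings and $\rho=0$, the two residuals at a stationary point sum to zero. Here that would require $G(y)=0$, which is impossible on the annulus. By Lemma 3.8, these runs do not converge.
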